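\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vb}{\overline{\mathcal{V}}}

\title{Streaming PCA: A Short Proof that Oja's Algorithm\\ Matches Matrix Bernstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Jin, Kakade, Netrapalli and Sidford showed that Oja's algorithm, started at a
random vector, estimates a top eigenvector essentially as well as the matrix Bernstein
inequality guarantees for the batch method. This note gives a short, self-contained
proof of their theorem. We rescale the updates to be contractions in mean square, and
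we bound the failure probability over the starting vector by an expression that can be
averaged directly over the data. What remains is one scalar recursion. The proof uses
no fourth moments, majorization, concentration inequalities or union bounds. It covers
arbitrary step sizes, needs no almost sure bound on the samples, and gives the optimal
factor $1/\delta^2$ at failure probability $\delta$, in place of $\log(1/\delta)/\delta^2$.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) looks for the directions in which data vary the most.
When the data arrive as a stream and a $d\times d$ matrix is too large to keep, the
leading direction must be learned in one pass with $O(d)$ memory. We work in the model
of Jain et al.~\cite{JJKNS}.

\begin{definition}[Streaming PCA]\label{def:pca}
Let $d\ge2$ and let $A_1,\dots,A_n\in\R^{d\times d}$ be independent random matrices with
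a common symmetric mean $\Sigma\succeq0$. They need not be symmetric or identically
distributed. Assume that $N_t=A_t-\Sigma$ satisfies
\[
\E[N_tN_t^\top]\preceq\V I\qquad\text{and}\qquad \E[N_t^\top N_t]\preceq\V I .
\]
Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\Sigma$, and let $v$ be a
unit eigenvector for $\lambda_1$. The task is to find a unit vector $w$ for which
$\sin^2(w,v)=1-(w^\top v)^2$ is small. We write $\gamma=\lambda_1-\lambda_2$ and
$\Vb=\V+\lambda_1^2$.
\end{definition}

The model in \cite{JJKNS} also requires $\|N_t\|\le\mathcal M$ almost surely, which we
will not use. Oja's algorithm \cite{Oja} draws $w_0$ uniformly from the unit sphere,
independently of the data, and iterates
\[
w_t=\frac{(I+\eta_tA_t)w_{t-1}}{\|(I+\eta_tA_t)w_{t-1}\|},\qquad t=1,\dots,n,
\]
with deterministic step sizes $\eta_t\ge0$.

For the batch method, matrix Bernstein gives a leading error term of order
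$\V\log d/(\gamma^2n)$. Jain et al.\ proved that Oja's algorithm attains this rate and
eventually beats it by a factor of $\log d$. The longest part of their proof is a
fourth-moment expansion, which shows that the signal along $v$ survives the noise.
This suggests a question.

\begin{quote}
\emph{Does the full theorem, with no logarithm lost, follow from the most basic first
and second moment estimates?}
\end{quote}

We show that it does. Theorems~\ref{thm:rate} and~\ref{thm:main} below recover the
theorems with the same numbers in \cite{JJKNS}. In particular they give the following
statement, which contains Theorems 1.2 and 1.3 of that paper with their values of $\beta$.

\begin{theorem}\label{thm:intro}
In the setting of Definition~\ref{def:pca}, let $\gamma>0$ and
$\eta_t=\frac{\alpha}{\gamma(\beta+t)}$ with $\beta\ge20\alpha^2\Vb/\gamma^2$. For an
absolute constant $C$, each of the following holds with probability at least $4/5$.
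\begin{enumerate}
\item[(a)] If $\alpha=\log d$, then
$\sin^2(w_n,v)\le C\Big(\frac{\V\log d}{\gamma^2n}+\big(\frac{2\beta}{n}\big)^{2\log d}\Big)$.
\item[(b)] If $\alpha=6$ and $n>\beta^{1.2}d^{0.1}$, then
$\sin^2(w_n,v)\le C\Big(\frac{\V}{\gamma^2n}+\frac1{n^2}\Big)$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with Existing Proofs}

The two closest proofs are the original one and the recent one of Gu, Kumar, Tian and
Yang \cite{GKTY}, which is the simplest later analysis we know. Like ours, both study
the product of the updates, a viewpoint taken from \cite{JJKNS}. Table~\ref{tab} lists
what each needs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{5.6cm}|p{5.6cm}|}
\hline
Proof & Control of the product & Passage to the error of $w_n$\\
\hline
This note & Mean-square contraction and one scalar recursion &
The Gaussian density is bounded; take one expectation\\
\hline
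Jain et al.\ \cite{JJKNS} & Three second-moment recursions and a fourth-moment recursion &
Gaussian anticoncentration, a $\chi^2$ tail, Chebyshev, Markov, a union bound\\
\hline
Gu et al.\ \cite{GKTY} & Weak majorization of the whole spectrum, by von Neumann's trace
inequality and Abel summation & Upper and lower tails of Gaussian quadratic forms;
comparison of the normalized product with its normalized mean\\
\hline
\end{tabular}
\caption{Ingredients of three analyses of Oja's algorithm.}\label{tab}
\end{table}

From \cite{JJKNS} we keep the two easy upper bounds, their Lemmas 5.1 and 5.2. These are
reproved in rescaled form as parts (a) and (c) of Lemma~\ref{lem:moments}. Their Lemmas
5.3 and 5.4, which include the fourth-moment expansion, are replaced by the observation
that $v$ is an eigenvector of the mean of the product. Our main new step is the
division-free form of Lemma~\ref{lem:power}, together with the way it is averaged.

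Gu et al.\ had already shown that second moments suffice and that $\mathcal M$ can be
dropped. Their result needs no eigengap, which ours does, and it is sharp up to
logarithmic factors. Their comparison with the mean product contributes a term of order
$\V\sum_t\eta_t^2$ to the \emph{error}. For the steps of Theorem~\ref{thm:intro} with
$\beta$ fixed, this term does not tend to zero, so that comparison does not by itself
give the $1/n$ rate. In our proof the additive term of this kind goes into the
\emph{failure probability}, where a small constant is harmless.

\subsection{Additional Related Work}

\textbf{Several components}: Allen-Zhu and Li \cite{AL} analyze streaming $k$-PCA for
rank-one samples, and Huang, Niles-Weed and Ward \cite{HNW} allow general samples. Both
split the run into phases. Pham, Rinaldo and Sarkar \cite{PRS} use exterior powers to
extend the bound of \cite{JJKNS} for general step sizes to $k$ components, for bounded
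rank-one samples and with a different power of $\delta$.

\textbf{Random matrix products}: Huang, Niles-Weed, Tropp and Ward \cite{HNTW} bound
products by normalizing each factor and splitting it into its mean and an orthogonal
fluctuation. We use the elementary quadratic case of this idea. Lunde, Sarkar and Ward
\cite{LSW} study the fluctuations of Oja's product around its mean through the Hoeffding
decomposition.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius
norm, $\preceq$ for the semidefinite order, and $\Pi=I-vv^\top$. For $x\neq0$ we set
$\sin^2(x,v)=\|\Pi x\|^2/\|x\|^2$. The zero vector is assigned infinite error, so a run
in which an iterate vanishes counts as a failure. Logarithms are natural.

\subsection{Paper Organization}
Section~\ref{sec:prelim} lists the standard facts we use. Section~\ref{sec:approach}
handles the random start and states a bound for arbitrary step sizes.
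Section~\ref{sec:results} specializes this bound and Section~\ref{sec:proof} proves it.
Section~\ref{sec:conc} closes with two questions.

\section{Preliminaries}\label{sec:prelim}

Besides Cauchy--Schwarz and the triangle inequality, we need three facts.
\begin{enumerate}
\item[(F1)] For $x\ge0$, we have $e^{x-x^2/2}\le1+x\le e^x$.
\item[(F2)] If $\xi\sim N(0,1)$ and $y\ge0$, then $\Prob[|\xi|\le y]\le y$, because the
density of $\xi$ is below $1/2$.
\item[(F3)] If $D,H$ are fixed matrices and $N$ is square integrable with $\E N=0$, then
\[
\E[(D+N)^\top H(D+N)]=D^\top HD+\E[N^\top HN].
\]
\end{enumerate}

\section{Approach}\label{sec:approach}

Multiplying an update by a positive number does not change the algorithm. Hence $w_n$ is
the direction of $B_nw_0$, where
\[
m_t=(1+\eta_t\lambda_1)^2+\eta_t^2\V,\qquad
Y_t=\frac{I+\eta_tA_t}{\sqrt{m_t}},\qquad B_t=Y_t\cdots Y_1,\qquad B_0=I .
\]
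With this scaling, the signal $b=\|B_n^\top v\|$ will have second moment at most $1$ and
mean almost $1$. It is therefore close to $1$. The next lemma bounds the failure
probability \emph{multiplied} by the signal, so that we never divide by a random quantity.

\begin{lemma}[Random Start]\label{lem:power}
Fix $B\in\R^{d\times d}$ and $\epsilon>0$. Let $b=\|B^\top v\|$ and
$p=\Prob[\sin^2(Bw_0,v)>\epsilon]$. Then
\[
b\,p\le\sqrt{2/\epsilon}\;\|\Pi B\|_F .
\]
\end{lemma}

\begin{proof}
We may assume $b>0$ and replace $w_0$ by $g\sim N(0,I)$. Put $u=B^\top v/b$ and
$K=\Pi B/\sqrt\epsilon$. Write $g=\xi u+h$, where $\xi=u^\top g\sim N(0,1)$ is independent
of $h=(I-uu^\top)g$. On the failure event,
\[
b|\xi|=|v^\top Bg|\le\|Bg\|\le\|Kg\|\le|\xi|\,\|Ku\|+\|Kh\| .
\]
It follows that $(b-\|Ku\|)\,p\le\E\|Kh\|$. This is trivial if $b\le\|Ku\|$, and otherwise
it is (F2) applied conditionally on $h$. Since $p\le1$, Cauchy--Schwarz gives
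\[
b\,p\le\|Ku\|+\E\|Kh\|\le\sqrt{2\big(\|Ku\|^2+\E\|Kh\|^2\big)}=\sqrt2\,\|K\|_F.\qedhere
\]
\end{proof}

In Section~\ref{sec:proof} we average this lemma over the data and obtain the following.

\begin{theorem}[Arbitrary Step Sizes]\label{thm:rate}
In the setting of Definition~\ref{def:pca}, let $\eta_1,\dots,\eta_n\ge0$ and put
\[
S=\Vb\sum_{t=1}^n\eta_t^2,\qquad
R=d\exp\Big(-2\gamma\sum_{j=1}^n\eta_j\Big)
+\V\sum_{i=1}^n\eta_i^2\exp\Big(-2\gamma\sum_{j=i+1}^n\eta_j\Big).
\]
Then for every $\epsilon>0$,
\begin{equation}\label{eq:tail}
\Prob[\sin^2(w_n,v)>\epsilon]\le S+3\sqrt{e^SR/\epsilon}.
\end{equation}
In particular, if $\delta\in(0,1)$ and $S\le\delta/2$, then
$\sin^2(w_n,v)\le60R/\delta^2$ with probability at least $1-\delta$.
\end{theorem}

In this notation, the error bound of \cite[Theorem 3.1]{JJKNS} is $e^{5S}R/Q$, where
\[
Q=\frac{\delta^2}{C\log(1/\delta)}\Big(1-\sqrt{(e^{18S}-1)/\delta}\Big).
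\]
That bound is meaningful only when $Q>0$. In that case $S<\delta/18$ and
$e^{5S}R/Q\ge C\log(1/\delta)R/\delta^2$, so it follows from Theorem~\ref{thm:rate}.
Here, as usual, a statement with a factor $C\log(1/\delta)$ is read with $\delta$ bounded
away from $1$. The remark in Section~\ref{sec:results} shows why this reading is needed.

\section{Main Results}\label{sec:results}

For steps of order $1/t$, it remains to compare the sums $S$ and $R$ with integrals.

\begin{theorem}\label{thm:main}
In the setting of Definition~\ref{def:pca}, let $\gamma>0$, $\delta\in(0,1)$ and
$\alpha>1/2$. Take
\[
\eta_t=\frac{\alpha}{\gamma(\beta+t)}\qquad\text{with any}\qquad
\beta\ge\frac{4\alpha^2\Vb}{\gamma^2\delta}.
\]
Then for each $n\ge1$, with probability at least $1-\delta$,
\[
\sin^2(w_n,v)\le\frac{450}{\delta^2}
\left(d\Big(\frac\beta n\Big)^{2\alpha}
+\frac{\alpha^2\V}{(2\alpha-1)\gamma^2}\cdot\frac1n\right).
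\]
\end{theorem}

\begin{proof}
We have $S\le\alpha^2\Vb/(\gamma^2\beta)\le\delta/4$, so Theorem~\ref{thm:rate} applies.
Since $\Vb\ge\gamma^2$, we also have $\beta\ge2\alpha$, and so
$(1+2/\beta)^{2\alpha}\le e^2$. Thus for $0\le i\le n$ and $x\ge\max\{\beta,\beta+i-1\}$,
\[
\exp\Big(-2\gamma\sum_{j=i+1}^n\eta_j\Big)
\le\Big(\frac{\beta+i+1}{\beta+n+1}\Big)^{2\alpha}
\le\Big(\frac{x+2}{\beta+n}\Big)^{2\alpha}
\le e^2\Big(\frac{x}{\beta+n}\Big)^{2\alpha}.
\]
For $i=0$ take $x=\beta$. For $i\ge1$ integrate over $x\in[\beta+i-1,\beta+i]$, where
$\eta_i\le\alpha/(\gamma x)$. This gives
\[
\frac{R}{e^2}\le d\Big(\frac{\beta}{\beta+n}\Big)^{2\alpha}
+\frac{\alpha^2\V}{\gamma^2(\beta+n)^{2\alpha}}\int_\beta^{\beta+n}x^{2\alpha-2}\,dx
\le d\Big(\frac\beta n\Big)^{2\alpha}+\frac{\alpha^2\V}{(2\alpha-1)\gamma^2n}.
\]
The theorem follows because $60e^2<450$.
\end{proof}

The main theorem of Jain et al.\ \cite[Theorem 4.1]{JJKNS} is this bound with the
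prefactor $C\log(1/\delta)/\delta^2$, for $n>\beta$ and
\[
\beta=20\max\left\{\frac{\mathcal M\alpha}{\gamma},\
\frac{\alpha^2\Vb}{\gamma^2\log(1+\delta/100)}\right\}.
\]
This $\beta$ is at least $2000\alpha^2\Vb/(\gamma^2\delta)$, so Theorem~\ref{thm:main}
covers it.

Theorem~\ref{thm:intro} is the case $\delta=1/5$. For (a), note that $\alpha=\log d>2/3$,
so $\alpha^2/(2\alpha-1)\le2\log d$, and that $d\le2^{2\log d}$. For (b), the condition on
$n$ says that $d(\beta/n)^{12}<n^{-2}$.

\begin{remark}[Dependence on $\delta$; not used in the proofs]
Let $A_t=\Sigma=e_1e_1^\top$, $\V=0$ and $\alpha=1$, and fix $\delta$ and $\beta$. Then
$w_n$ is parallel to $(g_1,\rho g_2,\dots,\rho g_d)$, where $g\sim N(0,I)$ and
$\rho=\frac{\beta+1}{\beta+n+1}$. As $n\to\infty$ and then $d\to\infty$, the error divided
by $d(\beta/n)^2$ tends in law to $(1+1/\beta)^2/g_1^2$. Any prefactor $f(\delta)$ that
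can replace $450/\delta^2$ therefore satisfies
\[
\Prob[g_1^2\ge1/f(\delta)]\ge1-\delta .
\]
As $\delta\to0$ this forces $f(\delta)=\Omega(\delta^{-2})$, so our prefactor has the
optimal order. It also forces $f(\delta)\ge1/(2\log\frac1{1-\delta})$, which rules out
$C\log(1/\delta)/\delta^2$ as $\delta\to1$.

The same example shows that the factor $\log(1/\delta)/\delta$ stated in
\cite[Lemma 3.1]{JJKNS} must be raised to order at least $\delta^{-2}$. The corresponding
lemma of \cite{GKTY} has $\log(1/\delta)/\delta^2$. Applying Markov's inequality
separately to $\|\Pi B_n\|_F^2$ would then cost a third power of $1/\delta$. Averaging
Lemma~\ref{lem:power} avoids this loss.
\end{remark}

\section{Bounding the Failure Probability of Oja's Algorithm}\label{sec:proof}

One lemma contains everything we need about the data.

\begin{lemma}\label{lem:moments}
With $b=\|B_n^\top v\|$, we have
\[
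\text{(a) }\ \E[B_tB_t^\top]\preceq I\ \text{ for all }t,\qquad
\text{(b) }\ \E(1-b)^2\le S,\qquad
\text{(c) }\ \E\|\Pi B_n\|_F^2\le e^SR .
\]
\end{lemma}

\begin{proof}
(a) By (F3),
$m_t\E[Y_tY_t^\top]=(I+\eta_t\Sigma)^2+\eta_t^2\E[N_tN_t^\top]\preceq m_tI$. By independence
and induction,
\[
\E[B_tB_t^\top]=\E\big[Y_t\,\E[B_{t-1}B_{t-1}^\top]\,Y_t^\top\big]
\preceq\E[Y_tY_t^\top]\preceq I .
\]

(b) The vector $v$ is an eigenvector of $\E Y_t$, with eigenvalue
$(1+\eta_t\lambda_1)/\sqrt{m_t}\ge(1+\eta_t^2\V)^{-1/2}\ge e^{-\eta_t^2\V/2}$. By
independence, $\E b\ge v^\top\E[B_n]v\ge e^{-S/2}\ge1-S/2$. Since $\E b^2\le1$ by (a), we get
$\E(1-b)^2\le2-2\,\E b\le S$.

(c) By (F3) and $\E[N_t^\top\Pi N_t]\preceq\V I=\V(\Pi+vv^\top)$,
\[
\E[Y_t^\top\Pi Y_t]
\preceq\frac{(1+\eta_t\lambda_2)^2+\eta_t^2\V}{m_t}\,\Pi+\frac{\eta_t^2\V}{m_t}\,vv^\top
\preceq e^{-2\gamma\eta_t+\eta_t^2\Vb}\,\Pi+\eta_t^2\V\,vv^\top .
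\]
The second step is (F1): the first numerator is at most $e^{2\eta_t\lambda_2+\eta_t^2\V}$,
and $m_t\ge\max\{1,e^{2\eta_t\lambda_1-\eta_t^2\lambda_1^2}\}$. Take the trace inner product
with $\E[B_{t-1}B_{t-1}^\top]$. By independence and (a), the numbers
$q_t=\E\|\Pi B_t\|_F^2$ satisfy
\[
q_t\le e^{-2\gamma\eta_t+\eta_t^2\Vb}\,q_{t-1}+\eta_t^2\V,\qquad q_0=d-1 .
\]
Unrolling gives $q_n\le e^SR$, because the factors $e^{\eta_t^2\Vb}\ge1$ have product $e^S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $p$ be the conditional probability, given $A_1,\dots,A_n$, that
$\sin^2(w_n,v)>\epsilon$. Since $1\le(1-b)^2+2b$ and $0\le p\le1$, Lemma~\ref{lem:power}
yields
\[
p\le(1-b)^2+2bp\le(1-b)^2+\frac{3}{\sqrt\epsilon}\,\|\Pi B_n\|_F .
\]
Take expectations. Lemma~\ref{lem:moments}(b), (c) and Cauchy--Schwarz give
\eqref{eq:tail}. If $S\le\delta/2$ and $\epsilon=60R/\delta^2$, then each term in
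\eqref{eq:tail} is at most $\delta/2$, because $36\sqrt e<60$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

The guarantee of Jain et al.\ follows by taking the expectation of one inequality, which
involves only first and second moments of the rescaled product. We leave two questions
about the reach of this argument.
\begin{itemize}
\item \textbf{Several components}: Is there a division-free form of
Lemma~\ref{lem:power} for $k$-dimensional subspaces that gives an equally short proof of
the bounds in \cite{HNW}?
\item \textbf{No eigengap}: Lemma~\ref{lem:moments}(c) uses that $I-\Pi$ has rank one. Can
a similar recursion replace majorization in the gap-free theorem of \cite{GKTY}?
\end{itemize}

\begin{thebibliography}{9}

\bibitem{AL} Z.~Allen-Zhu and Y.~Li.
First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal
rate. In \emph{FOCS}, pages 487--492, 2017.

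\bibitem{GKTY} A.~Gu, S.~Kumar, K.~Tian and C.~Yang.
Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to
differential privacy. arXiv:2609.26508, 2026.

\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A.~Tropp and R.~Ward.
Matrix concentration for products. arXiv:2003.05437, 2020.

\bibitem{HNW} D.~Huang, J.~Niles-Weed and R.~Ward.
Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates.
In \emph{COLT}, 2021. arXiv:2102.03646.

\bibitem{JJKNS} P.~Jain, C.~Jin, S.~M.~Kakade, P.~Netrapalli and A.~Sidford.
Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for
Oja's algorithm. In \emph{COLT}, pages 1147--1164, 2016. Statement numbers refer to
arXiv:1602.06929.

\bibitem{LSW} R.~Lunde, P.~Sarkar and R.~Ward.
Bootstrapping the error of Oja's algorithm. arXiv:2106.14857, 2021.

\bibitem{Oja} E.~Oja.
Simplified neuron model as a principal component analyzer.
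\emph{Journal of Mathematical Biology}, 15:267--273, 1982.

\bibitem{PRS} T.~Pham, A.~Rinaldo and P.~Sarkar.
Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.

\end{thebibliography}
\end{document}
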